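# ON DYKSTRA'S ITERATIVE FITTING PROCEDURE: A COUNTEREXAMPLE AND TWO REPAIRS

Claude

*Autonomous unpublished manuscript*

The main theorem of Winkler (1990) asserts that, on a finite set, Dykstra's procedure converges to the I-projection onto an intersection of closed convex sets whenever that projection exists. This assertion is false, so it has no proof at full strength. We give a counterexample with two sets on eight points. We also give a short proof of convergence when a support condition holds or the sets are polyhedra, and a short proof that a different procedure, of Halpern's type, converges under Winkler's hypotheses alone.

*Key words and phrases.* I-projection, Dykstra's algorithm, iterative fitting, counterexample.

## 1. Introduction

This paper shows that Dykstra's (1985) procedure can converge to the wrong distribution. The procedure seeks the I-projection onto an intersection of closed convex sets by projecting onto one set at a time. Dykstra proved convergence under a limiting condition on the iterates. Winkler (1990, Theorem 2.1) stated that the condition can be dropped, and the result has been quoted in that form [Bhattacharya (2006), Section 1]. Theorem 3.1 below refutes this statement. We know of no earlier counterexample.

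A correct theorem must therefore add a hypothesis or change the procedure. Theorem 2.1 does the first. Its proof is a condensed arrangement of known ideas. The two basic inequalities are Dykstra's; see also Bhattacharya (2006, Lemmas 3.4 and 3.5). Case (a) is essentially the entropy case of Bauschke and Lewis (2000), and its subsequence argument derives from Boyle and Dykstra (1986). For earlier work on linear inequality constraints, our case (b), see Bregman (1967), Dykstra and Wollan (1987) and Censor and Reich (1998).

Theorem 2.2 changes the procedure. It uses the anchored iteration of Halpern (1967), with the weights $1/n$ admitted by Wittmann (1992). Bregman versions of that iteration appear in Suantai, Cho and Cholamjiak (2012).

Let $X$ be a finite set. Products, quotients, powers and maxima of vectors on $X$ are taken pointwise. Write $\langle x,y\rangle=\sum_k x(k)y(k)$ and $\|x\|=\sum_k|x(k)|$, and write $x\ll s$ if $x$ vanishes wherever $s$ does. For a probability $x$ and a nonnegative vector $s$, put

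$$I(x\|s)=\sum_{k:\,x(k)>0}x(k)\ln\frac{x(k)}{s(k)}$$

if $x\ll s$, and $I(x\|s)=\infty$ otherwise. On the compact set of probabilities $x\ll s$, this is a continuous function of $x$.

We use two outside results. One is Pinsker's inequality, $\|x-p\|^2\le 2I(x\|p)$ for probabilities $x$ and $p$. The other is from Csiszár (1975); it extends from probabilities to general $s$ by normalization.

**Theorem 1.1 (Csiszár).** *Let $C$ be a closed convex set of probabilities containing some $x\ll s$. Then $I(\cdot\|s)$ has a unique minimizer $p$ on $C$, called the I-projection of $s$ onto $C$, and*

$$I(x\|s)\ge I(x\|p)+I(p\|s)\qquad\text{for all }x\in C.\tag{1.1}$$

In particular, if $x\in C$ and $x\ll s$, then $x\ll p\ll s$.

Section 2 contains the convergence theorems. Section 3 gives the counterexample and identifies the step at which Winkler's proof fails.

## 2. The procedure

Winkler's hypotheses are the following.

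**(H)** $E_1,\dots,E_t$ are closed convex sets of probabilities on the finite set $X$, the vector $r$ is nonnegative, and $E=\bigcap_iE_i$ contains some $q\ll r$.

Let $\pi_i$ and $\pi$ denote I-projection onto $E_i$ and $E$. We give step $i$ of cycle $n$ the single index $m=(n-1)t+i$, so that $E_m=E_i$, $\pi_m=\pi_i$, $p_m=p_{n,i}$, and so on.

**Dykstra's algorithm.**

*Initialization.* Put $p_0=r$, and $y_m=0$ for $m\le0$.

*Induction.* For $m\ge1$, put

$$s_m=p_{m-1}e^{-y_{m-t}},\qquad p_m=\pi_m(s_m).$$

Put $y_m=\ln(p_m/s_m)$ on the support of $p_m$, and $y_m=0$ elsewhere.

Winkler's convention $0/0=1$ can give $s_m$ extra mass at points where $p_{m-t}=0<s_{m-t}$. This does not affect $p_m$. Under that convention, any $x\in E_m$ with $x\ll s_m$ has $x\ll s_{m-t}$, hence $x\ll p_{m-t}$, and so vanishes at those points.

Below, $\sum_j$ denotes the sum over the $t$ indices $m-t<j\le m$. For $m\ge t$, put $D_m=\sum_j\langle p_j,y_j\rangle$.

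**Lemma 2.1.** *Assume* (H). *Then every $p_m$ exists, $D_m$ is nondecreasing, and every $q\in E$ with $q\ll r$ satisfies $q\ll p_m$ and*

$$I(q\|r)-I(q\|p_m)=\sum_j\langle q,y_j\rangle\ge D_m\qquad(m\ge t).\tag{2.1}$$

*Moreover $\sum_m\|p_m-p_{m-1}\|^2<\infty$, and every cluster point of $(p_m)$ lies in $E$.*

**Proof.** The vectors $s_m$ and $p_{m-1}$ have the same support. By induction and Theorem 1.1, $p_m$ exists and $q\ll p_m\ll p_{m-1}$. Inequality (1.1) reads

$$\langle x,y_m\rangle\ge\langle p_m,y_m\rangle\qquad(x\in E_m,\ x\ll p_{m-1}).\tag{2.2}$$

On the support of $p_m$, the definitions and telescoping give

$$y_m-y_{m-t}=\ln(p_m/p_{m-1}),\qquad \sum_jy_j=\ln(p_m/r).\tag{2.3}$$

The second identity and (2.2) prove (2.1). The first identity and (2.2), applied at step $m-t$ with $x=p_m$, give for $m>t$

$$D_m-D_{m-1}=\langle p_m,y_m\rangle-\langle p_{m-t},y_{m-t}\rangle\ge\langle p_m,y_m-y_{m-t}\rangle=I(p_m\|p_{m-1}).\tag{2.4}$$

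Since $D_m\le I(q\|r)$, Pinsker's inequality gives the square summability. In particular $p_m-p_{m-1}\to0$, so a cluster point belongs to each of the closed sets $E_i$. □

**Theorem 2.1.** *Assume* (H) *and one of the following.*

(a) *Some $q\in E$ with $q\ll r$ has the same support as some $p_M$, $M\ge0$. This holds, for instance, if a member of $E$ has the same support as $r$.*

(b) *Every $E_i$ is a polyhedron.*

*Then $p_m\to\pi(r)$.*

**Proof.** Let $D=\lim D_m$. It suffices to find $p\in E$ with $I(p\|r)\le D$. For then $I(\pi(r)\|r)\le D$, and (2.1) gives $I(\pi(r)\|p_m)\le D-D_m\to0$.

(a) For $m\ge M$, the support of $p_m$ is that of $q$. By (2.1), $I(q\|p_m)$ is bounded, so $p_m\ge c>0$ on this support, with $c$ independent of $m$. Put $\delta_m=\|p_m-p_{m-1}\|$. By (2.3), $|y_m-y_{m-t}|\le\delta_m/c$ on the support for $m>M$. Summing and applying the Cauchy–Schwarz inequality gives $\max_k|y_m(k)|\le C\sqrt m$ for a constant $C$. Hence, with $\eta_m=\sum_j\delta_j$,

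$$I(p_m\|r)-D_m=\sum_j\langle p_m-p_j,y_j\rangle\le tC\sqrt m\,\eta_m .$$

Since $\sum\eta_m^2<\infty$ and $\sum1/m=\infty$, the right side tends to $0$ along a subsequence. Take for $p$ a cluster point of $p_m$ along that subsequence.

(b) Let $p_m\to p$ along a subsequence. Then $p\in E$, $p\ll r$, and also $p_j\to p$ for $m-t<j\le m$. Far enough along the subsequence, $2p_j-p\in E_j$. Indeed, among the finitely many linear inequalities defining $E_j$, those tight at $p$ hold at $2p_j-p$ because they hold at $p_j$, and the others hold by continuity.

As $p\ll p_j$, we may take $x=2p_j-p$ in (2.2), which gives $\langle p,y_j\rangle\le\langle p_j,y_j\rangle$. The equality in (2.1) now yields $I(p\|r)\le D_m+I(p\|p_m)$. The right side tends to $D$ along the subsequence. □

Case (b) covers the contingency table fitted in Winkler (1990, Section 3). Case (a) can always be arranged if one knows the union $S$ of the supports of all $q\in E$ with $q\ll r$. By convexity, one such $q$ has support $S$, and setting $r$ equal to $0$ off $S$ does not change $\pi(r)$.

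The next procedure uses the same maps $\pi_i$ and requires no knowledge of $S$. It omits the corrections $y_m$ and instead moves slightly toward $r$ once in each cycle.

**Theorem 2.2.** *Assume only* (H). *Put $g_1=r$ and, for $n\ge1$,*

$$x_{n,1}=\pi_1(g_n),\qquad x_{n,i}=\pi_i(x_{n,i-1})\quad(2\le i\le t),\qquad g_{n+1}=r^{1/(n+1)}x_{n,t}^{\,n/(n+1)}.$$

*These projections exist, and $x_{n,i}\to\pi(r)$ for every $i$.*

**Proof.** Let $q=\pi(r)$. By induction and Theorem 1.1, the projections exist and $q\ll x_{n,i}\ll r$. For $n\ge2$, write $x_{n,0}=x_{n-1,t}$, so that

$$nI(\cdot\|g_n)=I(\cdot\|r)+(n-1)I(\cdot\|x_{n,0}).$$

Add the inequalities (1.1), with $x=q$, for the first $i$ steps of cycle $n$, and multiply by $n$. This gives

$$nI(q\|x_{n,i})-(n-1)I(q\|x_{n-1,t})\le I(q\|r)-I(x_{n,1}\|r)-(n-1)\sum_{h=1}^iI(x_{n,h}\|x_{n,h-1}).\tag{2.5}$$

Let $e_n$ be the right side for $i=t$. Suppose that $e_n\ge\varepsilon>0$ along a subsequence. Since $I(\cdot\|r)$ is bounded below, the sum in (2.5) is $O(1/n)$ along it. By Pinsker's inequality, $x_{n,1}$ then has a cluster point $x\in E$ with $I(x\|r)\le I(q\|r)-\varepsilon$, contradicting the definition of $q$.

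Thus $\limsup e_n\le0$. Summing (2.5) over cycles with $i=t$ and dividing by $n$ gives $I(q\|x_{n,t})\to0$. The right side of (2.5) is bounded above, so $I(q\|x_{n,i})\to0$ for every $i$ as well. □

## 3. Example

We now show that (H) alone does not suffice for Dykstra's algorithm. All iterates in the example are strictly positive, so conventions about zeros play no part.

**Theorem 3.1.** *On $X=\{1,\dots,8\}$ there are closed convex sets $E_1,E_2$ and a strictly positive $r$ satisfying* (H), *for which Dykstra's iterates converge to a probability other than $\pi(r)$.*

We prescribe the iterates and their corrections, and then build the sets around them. The idea is that a pair of points with masses $(\sigma^{-2},\sigma^{-1})$ and corrections $(\tau^2,-2\tau)$ contributes $(\tau/\sigma-1)^2-1$ to the inner product in (2.2). This is smallest at $\sigma=\tau$, where it equals $-1$ however small the masses are. Two such pairs take turns holding the iterates away from $\pi(r)$, and the idle pair is rescaled. Points 3 and 4 absorb the error terms.

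**Proof.** *Construction.* Let $N=100$. We define $r$ and vectors $u_n,v_n$ for $n\ge1$, take $v_0=0$, and put

$$a_n=rN^{u_n+v_{n-1}},\qquad b_n=rN^{u_n+v_n}.\tag{3.1}$$

Table 1 gives the definitions on the first four points, together with the resulting $a_n$ and $b_n$. The bound on $a_n(4)$ follows from $v_n(4)-v_{n-1}(4)\ge n$. Note that $|u_n(4)|\le2N^{4n}$.

**Table 1.** *The first four points, for $n\ge1$*

| $k$ | $r$ | $u_n$ | $v_n$ | $a_n$ | $b_n$ |
|---|---|---|---|---|---|
| 1 | $N^{-1}$ | $1$ | $0$ | $1$ | $1$ |
| 2 | $1$ | $0$ | $0$ | $1$ | $1$ |
| 3 | $1$ | $-1$ | $-n$ | $N^{-n}$ | $N^{-n-1}$ |
| 4 | $1$ | $-N^{4n}-5n-2+\log_Nn$ | $N^{4n}$ | $\le N^{-5n-2}$ | $nN^{-5n-2}$ |

Let $J=\{5,6,7,8\}$. Let $J_n$ be the pair $(5,6)$ for odd $n$ and the pair $(7,8)$ for even $n$. Define vectors $U_n$ $(n\ge0)$ and $A_n$ $(n\ge1)$ on $J$ by

$$U_n=(N^{4j},-2N^{2j})\ \text{ on }J_j,\quad\text{for }j=n\text{ and }j=n+1,$$

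$$A_n=(N^{-4n},N^{-2n})\ \text{ on }J_n,\qquad A_n=(N^{-5n-6},N^{-5n-6})\ \text{ on }J_{n+1}.$$

For $n\ge0$, put $c_n=\log_NA_{n+1}-\max(U_n,U_{n+1})-6(n+1)^2$. On $J$, set

$$r=N^{c_0},\qquad u_n=U_n+6n^2,\qquad v_n=c_n-c_0 .$$

Substitution in (3.1) gives, on $J$,

$$a_n=A_nN^{U_n-\max(U_{n-1},U_n)}\le A_n,\qquad b_n\le N^{-12n-6}\le N^{-5n-13}.\tag{3.2}$$

Since $U_{n-1}=U_n$ on $J_n$, we have $a_n=A_n$ on $J_n$. Also, at each point of $J$,

$$|U_n|\le N^{4n+4},\qquad|c_n|\le2N^{4n+8},\qquad|v_n|\le4N^{4n+8}.\tag{3.3}$$

The total masses of $a_n$ and $b_n$ lie between 2 and 3. Their normalizations $\hat a_n$ and $\hat b_n$ both converge to

$$p=(\tfrac12,\tfrac12,0,\dots,0).$$

Let $q$ be the unit mass at the point 2. Define $E_1$ as the closed convex hull of $q$ and all the $\hat a_n$, and $E_2$ as the closed convex hull of $q$ and all the $\hat b_n$. Then $q\in E$ and

$$I(q\|r)=0<\ln5=I(p\|r).$$

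Hence (H) holds and $p\ne\pi(r)$. It remains to prove that Dykstra's iterates are $\hat a_1,\hat b_1,\hat a_2,\hat b_2,\dots$.

*Estimates for $E_1$.* Fix $l,n\ge1$. Let $j\in\{n,n+1\}$ have the parity of $l$, and put $\rho=N^{2(j-l)}$. In $\langle a_l,u_n\rangle$, the points 1, 2 and 3 contribute $1-N^{-l}$, and $U_n$ on $J_l$ contributes $\rho^2-2\rho$. Therefore

$$\langle a_l,u_n\rangle=(\rho-1)^2-N^{-l}+6n^2a_l(J)+R.\tag{3.4}$$

Here $a_l(J)\le2N^{-2l}$ is the mass of $J$, and $R$ collects the contributions of the point 4 and of $U_n$ on $J_{l+1}$. By Table 1, (3.2) and (3.3), each of those two is at most $2N^{4n-5l-2}$ in absolute value, so

$$|R|\le4N^{-l-2}N^{4(n-l)}.$$

There are three cases.

- If $l=n$, then $\rho=1$, and (3.4) is at most $-N^{-n}(1-12n^2N^{-n}-4N^{-2})\le-\frac12N^{-n}$.
- If $l>n$, then (3.4) is at least $-N^{-l}-|R|\ge-2N^{-n-1}$.
- If $l<n$, then $(\rho-1)^2\ge\frac14N^{4(n-l)}>N^{-l}+|R|$, so (3.4) is positive.

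*Estimates for $E_2$.* In $\langle b_l,v_n\rangle$, the points 1 and 2 contribute nothing, the point 3 contributes $-nN^{-l-1}$, and the point 4 contributes $lN^{4n-5l-2}$. By (3.2) and (3.3), the contribution of $J$ is at most $16N^{4n-5l-5}$ in absolute value, which is less than half that of the point 4. Thus, for some $\theta=\theta_{l,n}\in[\frac12,\frac32]$,

$$\langle b_l,v_n\rangle=N^{-l-1}\bigl(\theta\,l\,N^{4(n-l)-1}-n\bigr).\tag{3.5}$$

Again there are three cases.

- If $l=n$, then (3.5) is at most $-\frac12nN^{-n-1}$.
- If $l>n$, then (3.5) is at least $-nN^{-n-2}$.
- If $l<n$, then $n\le l(1+n-l)<\frac12lN^{4(n-l)-1}$, so (3.5) is positive.

*Identification of the iterates.* Take $\varepsilon=N^{-n}$ for (3.4) and $\varepsilon=nN^{-n-1}$ for (3.5). After division by the total mass, each inner product is at most $-\varepsilon/6$ when $l=n$, and at least $-\varepsilon/100$ when $l\ne n$. Also $\langle q,u_n\rangle=\langle q,v_n\rangle=0$. Passing to closed convex hulls, we obtain

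$$\langle x,u_n\rangle\ge\langle\hat a_n,u_n\rangle\quad(x\in E_1),\qquad\langle x,v_n\rangle\ge\langle\hat b_n,v_n\rangle\quad(x\in E_2).\tag{3.6}$$

Suppose that $s_{n,1}$ is proportional to $rN^{v_{n-1}}$, as it is for $n=1$. By (3.1), $\ln(\hat a_n/s_{n,1})$ differs from $u_n\ln N$ by a constant. For $x\in E_1$, (3.6) then gives

$$I(x\|s_{n,1})-I(\hat a_n\|s_{n,1})=I(x\|\hat a_n)+\langle x-\hat a_n,u_n\rangle\ln N\ge0 .$$

Hence $p_{n,1}=\hat a_n$. By (2.3), $s_{n,2}=re^{y_{n,1}}$, which is proportional to $rN^{u_n}$. The same argument, with $v_n$ and $E_2$, gives $p_{n,2}=\hat b_n$. Finally, $s_{n+1,1}=re^{y_{n,2}}$ is proportional to $rN^{v_n}$, which completes the induction. □

Rescaling $r$ changes neither the iterates nor $\pi(r)$, so $r$ may be taken to be a probability.

The example also locates the error in Winkler's proof. In passing from his equation (2.3) to his equation (2.4), he in effect replaces the weights $p_{n,i}$ by their limit in a sum whose number of terms grows with $n$. In our notation, his (2.4) asserts that, along a convergent subsequence,

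$$\lim_{l\to\infty}\lim_{n\to\infty}\langle p_{n,i},\,y_{n,i}-y_{l,i}\rangle=0 .$$

By our (2.4) and the boundedness of $D_m$, each sequence $\langle p_{n,i},y_{n,i}\rangle$ converges. The double limit therefore equals $\lim_l\langle p_{l,i}-p,y_{l,i}\rangle$, which is the very quantity that Dykstra's condition requires to be nonnegative. In the example, $\langle\hat a_l,u_l\rangle\to0$ by (3.4), while $\langle p,u_l\rangle=\frac12$. So for $i=1$ the limit is $-\frac12\ln N=-\ln10$ along every subsequence. For $i=2$ it is $0$, so imposing the condition for only one index $i$ does not suffice either.

## References

BAUSCHKE, H. H. and LEWIS, A. S. (2000). Dykstra's algorithm with Bregman projections: A convergence proof. *Optimization* **48** 409–427.

BHATTACHARYA, B. (2006). An iterative procedure for general probability measures to obtain I-projections onto intersections of convex sets. *Ann. Statist.* **34** 878–902.

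BOYLE, J. P. and DYKSTRA, R. L. (1986). A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference. Lecture Notes in Statist.* **37** 28–47. Springer, New York.

BREGMAN, L. M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.* **7** 200–217.

CENSOR, Y. and REICH, S. (1998). The Dykstra algorithm with Bregman projections. *Comm. Appl. Anal.* **2** 407–420.

CSISZÁR, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

DYKSTRA, R. L. (1985). An iterative procedure for obtaining I-projections onto the intersection of convex sets. *Ann. Probab.* **13** 975–984.

DYKSTRA, R. L. and WOLLAN, P. C. (1987). Finding I-projections subject to a finite set of linear inequality constraints. *Appl. Statist.* **36** 377–383.

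HALPERN, B. (1967). Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** 957–961.

SUANTAI, S., CHO, Y. J. and CHOLAMJIAK, P. (2012). Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces. *Comput. Math. Appl.* **64** 489–499.

WINKLER, W. E. (1990). On Dykstra's iterative fitting procedure. *Ann. Probab.* **18** 1410–1415.

WITTMANN, R. (1992). Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **58** 486–491.
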